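# A Short Proof of Convergence for Asynchronous Primal Flow-Control

Claude

*Autonomous unpublished manuscript*

***Abstract*— Abdulla and Bhatnagar showed that an asynchronous version of Kelly's primal flow-control algorithm, with delayed and noisy congestion signals, converges with probability 1 on bounded trajectories. We give a short proof that uses only martingale convergence and an elementary lemma about the limit point at which the objective is least. No limiting ODE and no comparison between the clocks of the sources is needed. Utilities are strictly concave and $C^1$, and prices are continuous and non-decreasing. Delays are conditionally tight. The noise is unbiased in the absence of delays and has a locally bounded conditional moment of some order $\gamma\in(1,2]$. Each source updates infinitely often, with its own stepsizes, whose sum diverges and whose $\gamma$-th powers are summable. We also show that *a)* iterates clipped to a box converge to the maximizer over that box, and *b)* the moment condition, which the original statement leaves tacit, cannot be dropped.**

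**Keywords**

Kelly's primal algorithm, asynchronous stochastic approximation, local clocks, random delays, strict concavity.

## I. Introduction

### A. Problem Description

Let $R$ and $L$ be finite sets of sources and links. Source $r$ sends at rate $x_r$ over the links in $L_r$, and $R^l$ is the set of sources that use link $l$. Given utilities $U_r$ and link prices $p_l$, the primal algorithm of Kelly, Maulloo and Tan [2] seeks the maximizer of

$$V(x)=\sum_{r\in R}U_r(x_r)-\sum_{l\in L}\int_0^{\sum_{s\in R^l}x_s}p_l(y)\,dy. \tag{1}$$

Each source moves its rate in the direction of its own partial derivative

$$\nabla_rV(x)=U_r'(x_r)-\sum_{l\in L_r}p_l\Big(\sum_{s\in R^l}x_s\Big). \tag{2}$$

Abdulla and Bhatnagar [1] let each source do this on a private clock, with diminishing stepsizes and with prices that are stale and noisy. Their main result, [1, Theorem 1], is that almost every bounded trajectory converges to the equilibrium $x^*$.

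Their proof rests on Borkar's theory of asynchronous stochastic approximation (ASA) [3]. There the iterates are interpolated in continuous time, and their limits are shown to solve a non-autonomous ODE whose coefficients record the relative activity of the sources. One must then bound these coefficients away from zero and show that a Liapunov function works for every such ODE. Later treatments [4], [5] keep the ODE, along with conditions that make the clocks comparable. The work of [6] allows heavy-tailed delays and proves boundedness too, again through an ODE and with a common clock. These theories cover vector fields that are not gradients. For gradient schemes, Tsitsiklis, Bertsekas and Athans [7] avoid the ODE by a second-order expansion of the objective and a supermartingale argument. They need Lipschitz gradients and bounds on the delays and on the times between communications.

We use the following part of the hypotheses of [1]. The Lipschitz conditions imposed there are not needed.

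*Assumption 1:* Each $U_r$ is strictly concave and continuously differentiable on an interval $D_r$. Each $p_l$ is continuous and non-decreasing.

Thus $V$ is $C^1$ and strictly concave on $D=\prod_rD_r$, so that

$$V(y)<V(z)+\nabla V(z)\cdot(y-z)\qquad\text{for distinct }y,z\in D. \tag{3}$$

In particular, a zero $x^*$ of $\nabla V$ is the unique maximizer of $V$.

### B. Proposed Proof

Consider the limit point $z$ of the iterates at which $V$ is least, and suppose that $\nabla V(z)\neq0$. Near $z$, the drift of every source, fast or slow, can only increase the *linear* function $x\mapsto\nabla V(z)\cdot x$. The iterates therefore cannot stay near $z$, and must come back to it again and again. Their points of entry accumulate at some $y\ne z$ with $\nabla V(z)\cdot(y-z)\le0$. By (3), $y$ is a lower limit point than $z$, a contradiction. Only signs matter here, which is why the clocks need not be compared.

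Several ingredients have precedents. Examining a small neighbourhood of a non-optimal limit point is the method of Nurminskii [8], and is the closest in spirit to ours. Minimizing a Liapunov function over a limit set is a step in Benaïm's [9, Proposition 6.4]. That strict convexity permits an arbitrary order of coordinate updates is familiar from free-steering relaxation, e.g. [10]. The separation of long delays from short ones is taken from [3, Lemma 3.3] and [1, Lemma 1]. What we add is the backward step from $z$ to $y$, measured by a linear function (Lemma 1 below), for which we know of no earlier source.

In §II we state the algorithm and prove the theorem. In §III we treat clipped iterates and show that the noise needs a moment condition.

## II. Primal Algorithm using ASA

Number the events in the network by $n=0,1,\dots$. Let $\varphi_n\subset R$ be the set, possibly empty, of sources that update at event $n$, and let $t_r(n)$ count the updates of $r$ before $n$. With stepsizes $\kappa_r[k]$ indexed by this local count, the algorithm of [1] is

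$$x_r(n+1)=x_r(n)+a_r(n)F_r(n),\qquad a_r(n)=\kappa_r[t_r(n)]\,I_{\{r\in\varphi_n\}}, \tag{4}$$

$$F_r(n)=U_r'(x_r(n))-\sum_{l\in L_r}\Big[p_l\Big(\sum_{s\in R^l}x_s\big(n-\tau^l_{s,r}(n)\big)\Big)+\epsilon^l_r(n)\Big]. \tag{5}$$

Here $\tau^l_{s,r}(n)\in\{0,\dots,n\}$ are the delays, which may include self-delays, and $\epsilon_r^l(n)$ is the noise. Both are taken to be zero when $r\notin\varphi_n$. Write $\bar x_r(n)$ for the vector of delayed rates in (5), and $\tau(n)$ for the largest delay at event $n$.

Let $\mathcal F_n$ be the history just before update $n$. It contains $x(m)$ and $\varphi_m$ for $m\le n$, and the delays and noise for $m<n$. Thus a source decides to update before it sees the new signal, as is implicit in [1, Lemma 1].

*Assumption 2:* Almost surely, every source updates infinitely often. The $\kappa_r[k]$ are positive constants, and for some $\gamma\in(1,2]$ we have $\sum_k\kappa_r[k]=\infty$ and $\sum_k\kappa_r[k]^\gamma<\infty$ for all $r$.

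In [1] all sources share one sequence $\kappa$ with $\sum_k\kappa[k]^{1+q}<\infty$ for some $q\in(0,1)$, and they update with positive frequencies. Assumption 2 then holds for every $\gamma\in[1+q,2]$. Since source $r$ uses each of its stepsizes exactly once, almost surely

$$\sum_na_r(n)=\infty,\qquad\sum_na_r(n)^\gamma<\infty. \tag{6}$$

*Assumption 3:* There are constants $\eta_k\to0$ such that $P(\tau(n)>k\mid\mathcal F_n)\le\eta_k$ a.s., for all $n$ and $k$.

In [1] the delays have uniformly bounded conditional moments of some order $b>0$. Markov's inequality then gives Assumption 3 with $\eta_k=O(k^{-b})$.

*Assumption 4:* *a)* Given $\mathcal F_n$ and the delays at event $n$, the mean of $F_r(n)$ is $f_r(\bar x_r(n),x_r(n))$. The function $f_r$ is continuous, and its value is $\nabla_rV(x)$ whenever its arguments are all read from a single vector $x\in D$.

*b)* For each compact box $C\subset D$ there is a constant $M$ such that, for all $r$ and $n$, $E(|F_r(n)|^\gamma\mid\mathcal F_n)\le M^\gamma$ a.s. on the event $\{x(0),\dots,x(n)\in C\}$.

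Part *a)* is [1, Assumption 3], with continuity in place of the Lipschitz property used there. It holds for any noise of conditional mean zero. Part *b)* is the one condition that [1] does not write out. It holds when the noise has locally bounded conditional second moments, as in the Poisson example of [1] and in the framework of [3] (cf. [5, §2.1]). Without some such condition the theorem is false, as §III-B shows.

We write $\|\cdot\|$ for the maximum norm, and call a trajectory *bounded* if it stays in a compact subset of $D$. In [1] the $U_r'$ are Lipschitz, so $D$ may be taken closed. A trajectory in $D$ is then bounded exactly when $\sup_n\|x(n)\|<\infty$, which is the qualification made in [1, Theorem 1].

### A. Convergence Analysis

The first step is deterministic.

*Lemma 1:* Let Assumption 1 hold. Let $x(n)$ be a sequence in a compact subset of $D$ that satisfies

$$x_r(n+1)=x_r(n)+a_r(n)h_r(n)+w_r(n),\qquad r\in R, \tag{7}$$

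and suppose that

1. $a_r(n)\ge0$ and $\sum_na_r(n)=\infty$ for every $r$;
2. the series $\sum_nw(n)$ converges;
3. $x(n+1)-x(n)\to0$;
4. $h(n)-\nabla V(x(n))\to0$.

Then $x(n)$ converges to a zero of $\nabla V$.

*Proof:* The limit points of $x(n)$ form a non-empty compact set. Let $z$ be one at which $V$ is least, and put $v=\nabla V(z)$. If $v=0$, then (3) shows that every other point has a smaller value of $V$. So $z$ is the only limit point, and we are done.

Suppose that $v\ne0$. By condition 4 and the continuity of $\nabla V$, there are an index $N$ and a closed ball $B$ about $z$, of radius $\rho>0$, such that

$$v_rh_r(k)\ge v_r^2/2\qquad\text{for all }r,\text{ whenever }k\ge N\text{ and }x(k)\in B.$$

(For $v_r=0$ this is trivial.) Hence, if $N\le m\le n$ and $x(m),\dots,x(n)\in B$, summing (7) gives

$$v\cdot\big(x(n)-x(m)\big)\ \ge\ \frac12\sum_{r}v_r^2\sum_{k=m}^{n-1}a_r(k)\ +\ v\cdot\sum_{k=m}^{n-1}w(k). \tag{8}$$

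If the sequence remained in $B$ from some index on, the right side would tend to infinity with $n$, by conditions 1 and 2, while the left side stayed bounded. So $x(n)\notin B$ infinitely often.

Choose $n_j\to\infty$ with $x(n_j)\in B$ and $x(n_j)\to z$. Let $m_j$ be the least index such that $x(m_j),\dots,x(n_j)$ all lie in $B$. Then $m_j\to\infty$, and $x(m_j-1)\notin B$ for large $j$. By condition 3, along a subsequence $x(m_j)$ tends to a point $y$ with $\|y-z\|=\rho$.

Apply (8) to $m_j$ and $n_j$. On the right, the first term is non-negative and the second tends to zero by condition 2. Thus $v\cdot(z-y)\ge0$, and (3) yields

$$V(y)<V(z)+v\cdot(y-z)\le V(z).$$

Since $y$ is a limit point, this contradicts the choice of $z$. □

We quote one result, the martingale convergence theorem in the form given by Chow [11, Theorem 2.17]. Let $w(n)$ be integrable and $\mathcal F_{n+1}$-measurable, with $E(w(n)\mid\mathcal F_n)=0$, and let $1<\gamma\le2$. Then $\sum_nw(n)$ converges a.s. on the event $\{\sum_nE(|w(n)|^\gamma\mid\mathcal F_n)<\infty\}$. The case $\gamma=2$ is the usual theorem for square-integrable martingales, and suffices for noise of locally bounded variance.

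*Theorem 1:* Let Assumptions 1–4 hold, and let $x^*$ be a zero of $\nabla V$. Almost surely, if the trajectory of (4) is bounded, then $x(n)\to x^*$.

*Proof:* There are countably many compact boxes in $D$ such that every compact subset of $D$ lies in one of them. So fix such a box $C$ and put $A_n=\{x(0),\dots,x(n)\in C\}\in\mathcal F_n$. It suffices to prove convergence a.s. on $A=\bigcap_nA_n$. Take $M$ as in Assumption 4*b)*, and large enough that $|f_r|\le M$ for all $r$ when the rates range over the sides of $C$. On $A_n$ define

$$h_r(n)=E(F_r(n)\mid\mathcal F_n),\qquad w_r(n)=a_r(n)\big(F_r(n)-h_r(n)\big),$$

and set both to zero off $A_n$. Then (7) holds on $A$, and (6) gives condition 1 of Lemma 1.

*Noise.* We have $|h_r(n)|\le M$. The $w_r(n)$ are martingale differences with

$$E(|w_r(n)|^\gamma\mid\mathcal F_n)\le(2M)^\gamma a_r(n)^\gamma.$$

By (6) and the martingale convergence theorem, condition 2 holds a.s. In particular $w_r(n)\to0$. Also $a_r(n)\to0$ by (6), so (7) gives condition 3 a.s. on $A$.

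*Delays.* Let $\omega$ be a non-decreasing modulus of continuity of the $f_r$ over the sides of $C$. For $n\ge k$, put $d_k(n)=\max_{0\le j\le k}\|x(n-j)-x(n)\|$, which is $\mathcal F_n$-measurable. If $\tau(n)\le k$, each delayed rate is within $d_k(n)$ of its current value. So by Assumption 4*a)*, on $A_n$,

$$|f_r(\bar x_r(n),x_r(n))-\nabla_rV(x(n))|\le\omega(d_k(n))+2M\,I_{\{\tau(n)>k\}}.$$

Conditioning on $\mathcal F_n$ and using Assumption 3, we get

$$|h_r(n)-\nabla_rV(x(n))|\le\omega(d_k(n))+2M\eta_k\qquad\text{a.s. on }A_n.$$

For fixed $k$, condition 3 gives $d_k(n)\to0$. Letting $n\to\infty$ and then $k\to\infty$ proves condition 4 a.s. on $A$.

By Lemma 1, $x(n)$ converges a.s. on $A$ to a zero of $\nabla V$, and $x^*$ is the only one. □

This proves [1, Theorem 1] under weaker hypotheses. The sources may use different stepsize sequences, which need not be monotone, and one source may update arbitrarily less often than another. The tail bound $\eta_k$ on the delays may decay arbitrarily slowly, whatever the stepsizes.

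## III. Enhancements

### A. Clipped iterates

To enforce boundedness, [1] suggests clipping each rate to an interval, and comments on the projected ODE that results. The argument above identifies the limit whether or not the intervals contain $x^*$. With positive lower endpoints it covers the utilities $w_r\ln x_r$.

*Theorem 2:* Let Assumptions 1–4 hold, let $C=\prod_r[\alpha_r,\beta_r]\subset D$ be a compact box, and let $x(0)\in C$. Replace the right side of the update in (4) by the nearest point of $[\alpha_r,\beta_r]$. Then $x(n)$ converges a.s. to the maximizer of $V$ over $C$.

*Proof:* Clipping does not lengthen a step. So the proof of Theorem 1 again gives conditions 1–4, and (7) holds with its right side clipped.

Choose $z$ as in Lemma 1, and put $g=\nabla V(z)$. Set $v_r=0$ if $g_r>0$ and $z_r=\beta_r$, or if $g_r<0$ and $z_r=\alpha_r$. Set $v_r=g_r$ otherwise. Then $g\cdot(y-z)\le v\cdot(y-z)$ for $y\in C$, so (3) gives

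$$V(y)<V(z)+v\cdot(y-z)\qquad\text{for }y\in C,\ y\ne z.$$

If $v=0$, then $z$ is the unique maximizer over $C$, and hence the only limit point.

If $v\neq0$, choose $B$ as in Lemma 1, and so small that it misses the face $x_r=\beta_r$ when $v_r>0$ and the face $x_r=\alpha_r$ when $v_r<0$. A step that ends in $B$ was not clipped at any of these faces. Clipping at an opposite face can only increase $v_rx_r$. Hence (8) still holds, and the rest of the proof of Lemma 1 gives the same contradiction. □

### B. Necessity of a moment condition

The law of the noise in [1] may depend on the rates. Mean zero alone is then not enough, even for one source and one link, with no delay and an update at every event.

Take $U(x)=1+2\ln(1+x)$ and $p(y)=y$ on $[0,\infty)$, with $\kappa[n]=1/(n+3)$. Then $x^*=1$ and $-3\le V''<0$, so the noiseless step $x+\kappa[n]V'(x)$ lies between $x$ and $1$. Put $c_n=1-1/(n+2)$ and $x(0)=1+c_0$.

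If $x(n)=1\pm c_n$, the noiseless step lies strictly between $1-c_{n+1}$ and $1+c_{n+1}$. A two-valued noise of mean zero can therefore send $x(n+1)$ to one of these two points. Since $|x(n)-1|$ determines $n$, the law of this noise is a function of the current rate alone. Every trajectory stays in $[0,2]$, yet $|x(n)-x^*|\to1$. Thus Assumption 4*b)* cannot be removed from Theorem 1.
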